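\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Hc}{\mathcal H}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Nc}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\he}{\hat\epsilon}
\newcommand{\hs}{h^\star}
\newcommand{\hh}{\hat h}
\newcommand{\Ems}{E_{\mathrm{MS}}}
\newcommand{\Eopt}{E_{\mathrm{opt}}}
\newcommand{\Elin}{E_{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Performance Guarantees for the Multi-Slice Projector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-slice projector minimizes a Petrov-Galerkin residual over the elements of a reduced space that lie within prescribed distances of nested subspaces. Herzet, Diallo and Héas bounded its error, but their bound can exceed the true worst case by an arbitrary factor. We work in a real Hilbert space, with test functionals that have a nontrivial common kernel and condition number $\kappa$. We prove that the worst-case error of the projector is at most $(1+\kappa)^2/(2\kappa)$ times that of the best decoder, and that this constant is optimal for every $\kappa$. We also identify the smallest worst-case bound that depends only on the Gram matrix, the continuity constant and upper bounds on the distances. A semidefinite relaxation of it is never worse than the earlier bound and loses a factor $O(\sqrt{\ln(s+1)})$ at most, where $s$ is the number of dyadic scales among the slice widths. Finally, the largest possible worst-case gain of the projector over the best linear decoder is asymptotic to $\sqrt{(\ln s)/2}$.

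\medskip
Le projecteur multi-tranches minimise un résidu de Petrov-Galerkin sous des contraintes de distance à des sous-espaces emboîtés. Dans un espace de Hilbert réel, pour des formes tests de noyau commun non trivial et de conditionnement $\kappa$, son erreur dans le pire cas vaut au plus $(1+\kappa)^2/(2\kappa)$ fois celle du meilleur décodeur, et cette constante est optimale. Nous donnons aussi une borne calculable qui améliore celle de Herzet, Diallo et Héas, ainsi que l'asymptotique du gain maximal sur les décodeurs linéaires.
\end{abstract}

\section{Introduction}

Let $a$ be a bounded bilinear form and $b$ a bounded linear form on a real Hilbert space $\Hc$. The element to be approximated is a solution of
\begin{equation}\label{eq:var}
\text{Find $\hs\in\Hc$ such that }\ a(\hs,h)=b(h)\quad\forall h\in\Hc .
\end{equation}
A Petrov-Galerkin method tests this equation against a basis $z_1,\dots,z_m$ of a subspace $Z_m$. It therefore sees $\hs$ only through $A\hs=(b(z_j))_{j=1}^m$, where
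\[
A:\Hc\to\R^m,\qquad Ah=\big(a(h,z_j)\big)_{j=1}^m ,
\]
and it fits these data by an element of a trial space $V_n$.

Model reduction usually supplies more than one trial space. One has a chain $\{0\}=V_0\subset V_1\subset\dots\subset V_n$ with $\dim V_k=k$, and widths $\he_0\ge\dots\ge\he_n>0$ such that $\hs\in\Kc(\he)$. Here, for $t=(t_0,\dots,t_n)\ge0$,
\[
\Kc(t)=\{h\in\Hc:\ \dist(h,V_k)\le t_k,\ k=0,\dots,n\}.
\]
The multi-slice projector imposes this prior on the fit:
\begin{equation}\label{eq:MS}
\text{Find }\ \hh\in\argmin_{g\in\Cc}\|A\hs-Ag\|^2,\qquad \Cc=V_n\cap\Kc(\he).
\end{equation}

The prior $\Kc(\he)$ was studied by Binev \textit{et al.} \cite{BCDDPW}. Their decoder returns a point of $\Kc(\he)$ that reproduces the data exactly, and any such point is optimal up to a factor $2$. This argument does not cover \eqref{eq:MS}, whose solution stays in $V_n$ and in general leaves a residual. Herzet, Diallo and Héas \cite{HDH} obtained an error bound for \eqref{eq:MS} by enclosing the slices in a box aligned with the singular vectors of a Gram matrix, as is done for the a priori bound of \cite{BCDDPW}. Herzet and Diallo \cite{HD} continued this analysis. According to the account in \cite[Section 3.1]{NP}, their bounds allow $m<n$ but are not sharp. Stability with respect to the data, for general convex constraints, is proved in \cite{GMMT}. As for linear decoders, Foucart and Liao \cite{FL} showed that they are optimal on the intersection of two centered ellipsoids, and observed that their argument does not extend to more. In statistical settings, Juditsky and Nemirovski \cite{JN} proved that linear estimates are optimal up to logarithmic factors on general intersections.

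The purpose of this note is to replace the bound of \cite{HDH} by sharp ones. Our main result, Theorem~\ref{th:main}, is an instance bound from which we obtain the optimal constant in the comparison of \eqref{eq:MS} with the best decoder. For orthonormal test functionals the constant is $2$, so the restriction to $V_n$ costs nothing relative to the guarantee of \cite{BCDDPW} over $\Kc(\he)$. Theorem~\ref{th:exact} gives lower and upper bounds on the worst-case error, with conditions under which each is exact. Theorem~\ref{th:sdp} gives a computable bound, and Theorem~\ref{th:lin} determines how much \eqref{eq:MS} can gain over linear decoders as the number of scales grows. Throughout, we assume that $A\ne0$ and that $\Nc=\ker A\neq\{0\}$; the latter holds whenever $\dim\Hc>m$. We do not require $m\ge n$.

\section{Performance guarantees}

We recall the bound of \cite{HDH} in Theorem~\ref{th:old}, then state our results, and close the section with two examples comparing them.

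We begin with some notation. Let $P_k$ be the orthogonal projector onto $V_k$, and let $Q_k=I-P_k$ and $W=\Nc^\perp$. We identify $V_n$ with $\R^n$ through an orthonormal basis whose first $k$ vectors span $V_k$ for each $k$. The Gram matrix $G\in\R^{m\times n}$ is the matrix of $A$ on $V_n$. Its singular values are $\sigma_1\ge\dots\ge\sigma_n\ge0$, completed by zeros if $m<n$, and its right singular vectors are the columns $x_j=(x_{kj})_k$ of an orthogonal matrix. We set
\[
\e_k=\dist(\hs,V_k),\qquad \gamma=\|AQ_n\|,\qquad
\delta_j=\sum_{k=1}^n|x_{kj}|(\he_{k-1}+\e_{k-1}),
\]
and, for $\eta\ge0$,
\[
U(\eta)^2=\e_n^2+\max\Big\{\sum_{j=1}^n\beta_j^2:\ \sum_{j=1}^n\sigma_j^2\beta_j^2\le\eta^2,\ |\beta_j|\le\delta_j\Big\}.
\]
The main theorem of \cite{HDH}, where this maximum is written in closed form, is the following.

\begin{theorem}[{\cite[Theorem 2]{HDH}}]\label{th:old}
If $m\ge n$ and $\hs\in\Kc(\he)$, every solution of \eqref{eq:MS} satisfies $\|\hs-\hh\|\le U(2\gamma\e_n)$.
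\end{theorem}

To discuss sharpness we need worst-case errors. Call $t$ \emph{admissible} if it is nonincreasing and $0\le t_k\le\he_k$ for all $k$. Both $\e$ and $\he$ are admissible when $\hs\in\Kc(\he)$. For admissible $t$, let
\[
\Ems(t)=\sup\{\|\hs-\hh\|:\ \hs\in\Kc(t),\ \hh\text{ solves \eqref{eq:MS}}\},\qquad \Ems=\Ems(\he).
\]
The benchmark is
\[
\Eopt=\inf_{D:\R^m\to\Hc}\ \sup_{h\in\Kc(\he)}\|h-D(Ah)\| ,
\]
and $\Elin$ denotes the same infimum over linear maps $D$. We also define
\[
R(t)=\sup\{\|w\|:\ w\in\Nc\cap\Kc(t)\}.
\]
Since $w$ and $-w$ give the same data when $w\in\Nc$, we have the classical bound $R(\he)\le\Eopt$, see \cite{MR}. Finally, let $\kappa$ be the ratio of the largest to the smallest nonzero singular value of $A$, and put
\[
c=\tfrac12(\kappa+\kappa^{-1}).
\]
Note that $\kappa$ is the condition number of $A$, not of $G$. It equals $1$ when the Riesz representers $a_j$ of the functionals $a(\cdot,z_j)$ are orthonormal, however small $\sigma_n$ is. One can always achieve $\kappa=1$ by a change of basis in $Z_m$, in general not orthogonal. This reweights the cost in \eqref{eq:MS} and leaves $\Eopt$ unchanged.

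\begin{theorem}\label{th:main}
If $\hs\in\Kc(\he)$, every solution of \eqref{eq:MS} satisfies
\begin{equation}\label{eq:main}
\|\hs-\hh\|\le R\big(\he_0+c\,\e_0,\ \dots,\ \he_{n-1}+c\,\e_{n-1},\ c\,\e_n\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:quasi}
\Ems\le(1+c)\,R(\he)\le\frac{(1+\kappa)^2}{2\kappa}\,\Eopt .
\end{equation}
For every $\kappa\ge1$, the supremum of $\Ems/\Eopt$ over problems with condition number $\kappa$ equals $(1+\kappa)^2/(2\kappa)$. This remains true among problems with $n=2$, $m=3$ and $\sigma_n>0$.
\end{theorem}

We turn to the value of $\Ems(t)$. Let
\[
\Phi(t)=\sup\{\|h-g\|:\ h\in\Kc(t),\ g\in\Cc,\ Ah=Ag\}
\]
be the largest error that can occur with zero residual. Let $F(t)^2$ be the maximum of $\|x-g\|^2+\eta^2$ over all $x\in V_n$, $g\in\Cc$ and $\eta\ge0$ such that
\begin{equation}\label{eq:F}
\|G(x-g)\|\le\gamma\eta,\qquad \|Q_kx\|^2+\eta^2\le t_k^2\quad(k=0,\dots,n).
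\end{equation}
Like Theorem~\ref{th:old}, $F$ involves $A$ only through $G$ and $\gamma$.

\begin{theorem}\label{th:exact}
For every admissible $t$ we have $\Phi(t)\le\Ems(t)\le F(t)$. Moreover:
\begin{itemize}
\item[(i)] If $\kappa=1$ and $\Nc\cap V_n^\perp\ne\{0\}$, then $\Ems(t)=\Phi(t)$.
\item[(ii)] For every $(G,\gamma)\neq(0,0)$ and every $\he$, there is a problem\footnote{In our constructions we only specify $A$. Any $A$ comes from \eqref{eq:var} with orthonormal $z_j$, by taking $a(h,h')=\sum_j(Ah)_j\ip{z_j}{h'}$ and $b=a(\hs,\cdot)$. If $\dim\Hc<\infty$ and $A$ is onto, adding $\ip{\iota P_\Nc h}{h'}$ to $a$, with $\iota$ an isometry from $\Nc$ onto $Z_m^\perp$, makes \eqref{eq:var} uniquely solvable.} with these data for which $\Ems(t)=F(t)$ for all admissible $t$.
\end{itemize}
\end{theorem}

The second hypothesis of (i) holds whenever $\dim\Hc>m+n$. Part (ii) says that $F(t)$ is the smallest bound on $\Ems(t)$ that depends only on $G$, $\gamma$, $\he$ and $t$.

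The quantities $R$, $\Phi$ and $F$ are maxima of convex functions, so we also give a bound that is the value of a semidefinite program of order $n$:
\begin{multline*}
B(t)^2=t_n^2+\max\Big\{\tr Z:\ Z\succeq0,\ \ \tr(GZG^T)\le\gamma^2t_n^2,\\
\sum_{j>k}Z_{jj}\le(\he_k+t_k)^2\ \ (k=0,\dots,n-1)\Big\}.
\end{multline*}
Its accuracy depends on the \emph{number of scales} $s$, defined as the number of distinct values among $\lfloor\log_2\he_k\rfloor$, $k=0,\dots,n$. Clearly $s\le\min\{n+1,\ 2+\log_2(\he_0/\he_n)\}$.

\begin{theorem}\label{th:sdp}
If $\hs\in\Kc(\he)$, every solution of \eqref{eq:MS} satisfies
\begin{equation}\label{eq:chain}
\|\hs-\hh\|\le F(\e)\le B(\e)\le U(\gamma\e_n)\le U(2\gamma\e_n).
\end{equation}
Let $L_s=10\big(1+\sqrt{2\ln(12(s+1))}\big)$. For every admissible $t$ we have $F(t)\le B(t)\le L_sF(t)$. If $\kappa=1$, then also $B(t)\le L_s\Ems(t)$.
\end{theorem}

For widths that decay like a fixed power of $k$, the loss $L_s$ is $O(\sqrt{\ln\ln n})$. Our last result compares \eqref{eq:MS} with all linear decoders. These include every Petrov-Galerkin or weighted least-squares projection built on the same data, whatever its trial space.

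\begin{theorem}\label{th:lin}
The supremum of $\Elin/\Ems$ over all problems with at most $s$ scales is
\[
(1+o(1))\sqrt{\tfrac12\ln s}\qquad\text{as }s\to\infty .
\]
The same holds for the supremum over problems with $\kappa=1$, $m=n=s-1$ and $\sigma_n>0$.
\end{theorem}

The proofs occupy Sections~\ref{sec:main} to~\ref{sec:lin}. In the two examples below the $a_j$ are orthonormal, so that $c=1$. We use the one-space constants $\mu_k=\sup_{w\in\Nc\setminus\{0\}}\|w\|/\|Q_kw\|$. One has $\mu_0=1$ and, for $k\ge1$, $\mu_k^{-1}$ is the minimum of $\|Av\|$ over unit vectors $v\in V_k$ \cite[Section 1.3]{BCDDPW}.

\begin{example}
Assume $\sigma_n>0$. Since $R(t)\le\mu_kt_k$ for all $k$, Theorem~\ref{th:main} gives
\[
\|\hs-\hh\|\le\min\Big\{\frac{\e_n}{\sigma_n},\ \min_{k<n}\mu_k(\he_k+\e_k)\Big\}.
\]
The first term is the optimal one-space guarantee of \cite{BCDDPW}. Adding the slices therefore never degrades this guarantee, however pessimistic the widths are. For large $\he_0,\dots,\he_{n-1}$, Theorem~\ref{th:old} only gives $(\sigma_n^2+4\gamma^2)^{1/2}\e_n/\sigma_n$.
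\end{example}

\begin{example}
Let $\Hc=\R^4$, $m=n=2$, $V_k=\mathrm{span}(e_1,\dots,e_k)$ and $0<\rho\le1/9$. Take
\begin{gather*}
x_1=\frac{e_1+e_2}{\sqrt2},\qquad x_2=\frac{e_1-e_2}{\sqrt2},\qquad (\sigma_1,\sigma_2)=(\sqrt\rho,\rho),\\
a_j=\sigma_jx_j+(1-\sigma_j^2)^{1/2}e_{2+j},\qquad \e=\he=(1,\sqrt\rho,\rho).
\end{gather*}
Then $\gamma^2=1-\rho^2$ and $\delta_2=\sqrt2(1+\sqrt\rho)$. Hence $\sigma_2\delta_2\le2\gamma\e_2$, and the bound of Theorem~\ref{th:old} is at least $\sqrt2$. The one-space bounds $\mu_k\e_k$ are $1$, $\sqrt{2/(1+\rho)}$ and $1$.

Now write $x-g=\beta_1x_1+\beta_2x_2$ in \eqref{eq:F}. The first constraint gives $|\beta_1|\le\sqrt\rho$, and the slice $k=1$ gives $|\beta_1-\beta_2|\le2\sqrt{2\rho}$. By Theorem~\ref{th:exact},
\[
\|\hs-\hh\|\le F(\e)\le\big((10+4\sqrt2)\rho+\rho^2\big)^{1/2}\le4\sqrt\rho .
\]
Thus the loss in Theorem~\ref{th:old} is unbounded already for $n=2$, whereas $B$ loses at most the factor $L_3$.
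\end{example}

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

The set $\Cc$ is convex and compact. Hence \eqref{eq:MS} has a solution, and every solution satisfies
\begin{equation}\label{eq:VI}
\ip{A(\hs-\hh)}{A(g-\hh)}\le0\qquad\forall g\in\Cc .
\end{equation}
Since $\|Q_jP_k\hs\|=\|P_kQ_j\hs\|\le\he_j$ for all $j$, we also have
\begin{equation}\label{eq:Pk}
P_k\hs\in\Cc,\qquad k=0,\dots,n .
\end{equation}
The argument has three steps.
\begin{itemize}
\item In Section~\ref{sec:w} we rotate the error into a vector $w\in\Nc$ of the same length.
\item In Section~\ref{sec:upper} we bound $\dist(w,V_k)$ by testing \eqref{eq:VI} with each of the points \eqref{eq:Pk}.
\item In Section~\ref{sec:sharp} we show that the resulting constant cannot be lowered.
\end{itemize}

\subsection{Definition of $w$}\label{sec:w}

Xu and Zikatanov \cite{XZ} sharpened Babu\v ska's theorem by means of Kato's identity $\|I-\Pi\|=\|\Pi\|$ for nontrivial linear projections. The next lemma plays that role for the nonlinear map \eqref{eq:MS}.

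\begin{lemma}\label{lem:rot}
For every $u\in\Hc$ there is $w\in\Nc$ with $\|w\|=\|u\|$ such that, for all $y\in\Hc$ with $\ip{Au}{Ay}\le0$,
\[
\min_{0\le\theta\le1}\|w-\theta y\|\le c\,\|u-y\| .
\]
\end{lemma}

\begin{proof}
If $u\in\Nc$, take $w=u$ and $\theta=1$. Otherwise, normalize $\|u\|=1$ and write
\[
u=w\cos\psi+f\sin\psi,
\]
with unit vectors $w\in\Nc$, $f\in W$ and $0<\psi\le\pi/2$. If $u\in W$, any unit vector $w\in\Nc$ will do. Let $\Theta=A^*A$, scaled so that its spectrum on $W$ lies in $[1,\kappa^2]$. On $W$ we have $(\Theta-I)(\kappa^2I-\Theta)\succeq0$, which yields Kantorovich's inequality
\[
2\kappa\|\Theta f\|\le\|\Theta f\|^2+\kappa^2\le(1+\kappa^2)\ip{\Theta f}{f}.
\]
The unit vector $r=\Theta f/\|\Theta f\|\in W$ thus satisfies $\ip rf\ge1/c$. It is a positive multiple of $\Theta u$, so the hypothesis on $y$ reads $\ip ry\le0$.

If $\ip uy\le0$, then $\|u-y\|\ge1$ and we take $\theta=0$. If $\ip wy\ge\ip uy$, then $\|w-y\|\le\|u-y\|$ and we take $\theta=1$. In the remaining case write $y=\ell\bar y$ with $\ell>0$ and $\|\bar y\|=1$, and set
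\[
\alpha=\max\{\ip w{\bar y},0\},\qquad \beta=\ip u{\bar y}>\alpha .
\]
The vector $y'=\bar y-\ip w{\bar y}w$ satisfies $\|y'\|^2\le1-\alpha^2$ and $\ip r{y'}\le0$. Therefore
\[
\ip f{\bar y}=\ip f{y'}\le\ip{f-\ip fr r}{y'}\le\sqrt{(1-c^{-2})(1-\alpha^2)} .
\]
It follows that
\[
0<\beta\le\alpha\cos\psi+\sqrt{(1-c^{-2})(1-\alpha^2)}\,\sin\psi .
\]
By the Cauchy-Schwarz inequality, $\beta^2\le\alpha^2+(1-c^{-2})(1-\alpha^2)$, that is,
\[
1-\alpha^2\le c^2(1-\beta^2).
\]
Choose $\theta=\min\{1,\alpha/\ell\}$. Using $\alpha<\beta$ and $c\ge1$, we get
\begin{align*}
\|w-\theta y\|^2&=1-\alpha^2+\max\{\alpha-\ell,0\}^2\\
&\le c^2\big(1-\beta^2+(\beta-\ell)^2\big)=c^2\|u-y\|^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Derivation of the upper bounds}\label{sec:upper}

Apply Lemma~\ref{lem:rot} to $u=\hs-\hh$. By \eqref{eq:VI} and \eqref{eq:Pk}, we may take $y=P_k\hs-\hh$ for any $k$. Then $u-y=Q_k\hs$ and $Q_ky=-Q_k\hh$. For a suitable $\theta\in[0,1]$ we obtain
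\[
\|Q_kw\|\le\|w-\theta y\|+\theta\|Q_ky\|\le c\,\e_k+\|Q_k\hh\| .
\]
The last term is at most $\he_k$, and it vanishes for $k=n$. As $w\in\Nc$ does not depend on $k$ and $\|w\|=\|\hs-\hh\|$, this proves \eqref{eq:main}. The function $R$ is nondecreasing in each argument and positively homogeneous, so \eqref{eq:quasi} follows from $\e\le\he$ and $R(\he)\le\Eopt$.

We remark that $P_k\hs$ can be replaced in this argument by any point of $\Cc\cap V_k$. Hence \eqref{eq:main} holds for every $\hs\in\Hc$, even one that violates the prior, once $\e_k$ is replaced by $\dist(\hs,\Cc\cap V_k)$.

\subsection{Optimality of the constant}\label{sec:sharp}

Fix $\kappa\ge1$ and let $\varphi\in[0,\pi/2)$ satisfy $\cos\varphi=1/c$. Take $\Hc=\R^4$, $n=2$ and $V_k=\mathrm{span}(e_1,\dots,e_k)$. For $\rho>0$, put
\[
\nu=e_1+\rho e_2+\rho^2e_4,\qquad f=\frac{\rho e_1-e_2}{\sqrt{1+\rho^2}},\qquad q=e_3\cos\varphi+f\sin\varphi .
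\]
The vectors $\nu$, $f$ and $e_3$ are pairwise orthogonal.

The matrix $\mathrm{diag}(1,\kappa^2)$ maps $(\kappa,1)$ to a vector that makes the angle $\varphi$ with $(\kappa,1)$. After conjugation by an isometry, we obtain a symmetric operator $\Theta$ on $\mathrm{span}(e_3,f)$ with eigenvalues $1,\kappa^2$ and with $\Theta q$ parallel to $e_3$. Extend $\Theta$ by $0$ on $\nu$ and by $1$ on the remaining orthogonal direction, and choose $A:\R^4\to\R^3$ with $A^*A=\Theta$. This $A$ has condition number $\kappa$ and kernel $\R\nu$. Since $\nu\notin V_2$, we have $\sigma_2>0$.

Now let
\[
\hs=-e_2+q\tan\varphi+\frac{1+c}{\rho}\,\nu,\qquad \he_0=\max\{1,\e_0\},\qquad\he_1=\he_2=\max\{1,\e_1\}.
\]
Then $\hs\in\Kc(\he)$ and $-e_2\in\Cc$. As $\rho\to0$,
\[
Q_1\hs\to(c-\sin\varphi\tan\varphi)\,e_2+e_3\sin\varphi=e_2\cos\varphi+e_3\sin\varphi ,
\]
so $\he_1\to1$. The vector $A^*A(\hs+e_2)$ is a multiple of $e_3$ and is therefore orthogonal to $V_2$. Thus $\hh=-e_2$ solves \eqref{eq:MS}, and
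\[
\Ems\ge\|\hs+e_2\|\ge(1+c)\|\nu\|/\rho .
\]
On the other hand, $\Nc$ is a line, so the elements of $\Kc(\he)$ with given data form a segment. Half the difference of its endpoints lies in $\Nc\cap\Kc(\he)$. Decoding by the midpoint and using $\|Q_1\nu\|\ge\rho$, we find
\[
\Eopt\le R(\he)\le\he_1\|\nu\|/\rho .
\]
Hence $\Ems/\Eopt\ge(1+c)/\he_1$, which tends to $1+c$. \qed

\section{Proof of Theorem \ref{th:exact}}

If $g\in\Cc$ and $Ah=Ag$, then $g$ solves \eqref{eq:MS} for $\hs=h$. This gives $\Phi(t)\le\Ems(t)$. In what follows, $\hs\in\Kc(t)$, $\hh$ solves \eqref{eq:MS}, and $u=\hs-\hh$.

\subsection{Reduction to a zero residual}

We prove (i) by modifying $\hs$ so that the residual vanishes, the error is unchanged, and no distance $\e_k$ increases. After scaling, $A^*A$ is the orthogonal projector $P_W$. Let $r=P_Wu$. By \eqref{eq:VI} and \eqref{eq:Pk},
\[
\ip r{Q_k\hs}=\ip ru+\ip r{\hh-P_k\hs}\ge\|r\|^2 .
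\]
The point $h'=\hs-r$ therefore satisfies, for all $k$,
\[
\|Q_kh'\|^2\le\|Q_k\hs-r\|^2\le t_k^2-\|r\|^2 .
\]
In addition, $Ah'=A\hh$ and $\|h'-\hh\|^2=\|u\|^2-\|r\|^2$.

Pick a unit vector $e\in\Nc\cap V_n^\perp$ and a real $\lambda$ with $\lambda^2+2\lambda\ip{h'}e=\|r\|^2$, and let $h=h'+\lambda e$. Because $e\perp V_n$, passing from $h'$ to $h$ increases $\|h'-\hh\|^2$ and each $\|Q_kh'\|^2$ by exactly $\|r\|^2$. Hence $h\in\Kc(t)$, $Ah=A\hh$ and $\|h-\hh\|=\|u\|$. We conclude that $\|u\|\le\Phi(t)$.

\subsection{The bound $F$ and its attainment}

Here $\kappa$ is arbitrary. Put $x=P_n\hs$ and $\eta=\|Q_n\hs\|$. Then
\[
\|u\|^2=\|x-\hh\|^2+\eta^2,\qquad \|Q_kx\|^2+\eta^2=\|Q_k\hs\|^2\le t_k^2 .
\]
Inequality \eqref{eq:VI} with $g=x$ gives
\[
\|G(x-\hh)\|^2\le-\ip{AQ_n\hs}{G(x-\hh)}\le\gamma\eta\,\|G(x-\hh)\| .
\]
So $(x,\hh,\eta)$ satisfies \eqref{eq:F}, and $\Ems(t)\le F(t)$.

For (ii), take $\Hc=\R^n\times\R^m\times\R$, with $V_n$ the first factor, and $A(x,y,\zeta)=Gx+\gamma y$. This operator has the prescribed $G$ and $\gamma$. Let $(x,g,\eta)$ be feasible for $F(t)$. Choose $y$ with $\gamma y=G(g-x)$ and $\|y\|\le\eta$, and set $h=(x,y,(\eta^2-\|y\|^2)^{1/2})$. Then $h\in\Kc(t)$, $Ah=Ag$ and $\|h-g\|^2=\|x-g\|^2+\eta^2$. Thus $F(t)\le\Phi(t)$ for this problem. \qed

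\section{Proof of Theorem \ref{th:sdp}}

We first compare $B$ with $F$ and $U$. We then extract from a solution of the semidefinite program a point of $\Cc$ that causes a large error.

\subsection{Comparison of the bounds}

If $(x,g,\eta)$ is feasible for $F(t)$, then $\eta\le t_n$ and $Z=(x-g)(x-g)^T$ is feasible for $B(t)$. Hence $F(t)\le B(t)$.

Next let $Z$ be feasible for $B(\e)$ and put $\beta_j=\|Z^{1/2}x_j\|$. Then $\sum_j\beta_j^2=\tr Z$ and $\sum_j\sigma_j^2\beta_j^2=\tr(GZG^T)\le\gamma^2\e_n^2$. The triangle inequality gives $\beta_j\le\sum_k|x_{kj}|Z_{kk}^{1/2}\le\delta_j$. Hence $B(\e)\le U(\gamma\e_n)$. With Theorem~\ref{th:exact}, this proves \eqref{eq:chain}.

\subsection{Rounding and grouping of the slices}

The following lemma is a Gaussian variant of the randomized rounding of Nemirovski, Roos and Terlaky \cite{NRT}.

\begin{lemma}\label{lem:round}
Let $Z\succeq0$ have finite rank, and let $T_i$ be finitely many bounded operators with $\tr(T_iZT_i^*)\le r_i^2$, where $r_i\ge0$. Let $\tau_i>0$ satisfy $\sum_ie^{-\tau_i^2/2}\le p<1/3$. Then the range of $Z$ contains a vector $w$ with
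\[
\|w\|^2\ge(1-\sqrt{3p})\tr Z,\qquad \|T_iw\|\le(1+\tau_i)r_i\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Let $w=Z^{1/2}\xi$, where $\xi$ is a standard Gaussian vector in the range of $Z$. An $L$-Lipschitz function of $\xi$ exceeds its mean by more than $L\tau$ with probability at most $e^{-\tau^2/2}$ \cite[Theorem 5.6]{BLM}. The function $\|T_iZ^{1/2}\xi\|$ is $r_i$-Lipschitz and has mean at most $r_i$. So the event $\Omega$ on which all the bounds on $\|T_iw\|$ hold has probability at least $1-p$. Since $\mathbb E\|w\|^4\le3(\tr Z)^2$, the Cauchy-Schwarz inequality gives $\mathbb E[\|w\|^2\mathbf 1_\Omega]\ge(1-\sqrt{3p})\tr Z$. Some outcome in $\Omega$ therefore has the required norm.
\end{proof}

Because the spaces are nested, only a few slices need to be controlled. Given an integer $M\ge1$, let $k'$ be the smallest index with $\lfloor M\log_2\he_{k'}\rfloor=\lfloor M\log_2\he_k\rfloor$. As $k$ varies, $k'$ takes at most $Ms$ values, and
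\begin{equation}\label{eq:group}
\|Q_kw\|\le\|Q_{k'}w\|\quad\forall w\in\Hc,\qquad \he_{k'}\le2^{1/M}\he_k .
\end{equation}

\subsection{Accuracy of $B$}

Let $Z$ be optimal for $B(t)$ and take $M=1$. Apply Lemma~\ref{lem:round} to $G$ and to the $Q_{k'}$ with $k<n$, using $p=1/12$ and the common value $\tau=\sqrt{2\ln(12(s+1))}$. We get $w\in V_n$ with $\|w\|^2\ge\frac12\tr Z$ and $\|Gw\|\le(1+\tau)\gamma t_n$. By \eqref{eq:group} and $t\le\he$, we also have $\|Q_kw\|\le4(1+\tau)\he_k$. Thus $g=w/(4(1+\tau))$ satisfies
\[
g\in\Cc,\qquad\|Gg\|\le\gamma t_n,\qquad B(t)^2\le32(1+\tau)^2\big(\|g\|^2+t_n^2\big).
\]
The triple $(0,g,t_n)$ satisfies \eqref{eq:F}. Hence $\|g\|^2+t_n^2\le F(t)^2$, and $B(t)\le L_sF(t)$.

If $\kappa=1$, then $\|Gg\|=\|A\|\,\|P_Wg\|$ and $\gamma\le\|A\|$. So $\|P_Wg\|\le t_n$, and $P_Wg\in\Kc(t)$. The pair $(P_Wg,g)$ shows that $\Phi(t)^2\ge\|g\|^2-t_n^2$. A vector of $\Nc$ of norm $t_n$, paired with $0\in\Cc$, shows that $\Phi(t)\ge t_n$. Consequently $\|g\|^2+t_n^2\le3\Ems(t)^2$, and $B(t)\le\sqrt{96}\,(1+\tau)\Ems(t)\le L_s\Ems(t)$. \qed

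\section{Proof of Theorem \ref{th:lin}}\label{sec:lin}

Section~\ref{sec:linup} proves the upper bound for all problems. For the lower bound we construct a polytope of small radius in Section~\ref{sec:poly}, and encode each of its constraints by one slice in Section~\ref{sec:linlow}.

\subsection{The upper bound}\label{sec:linup}

Let $\mathcal Z$ be the cone of positive semidefinite operators of finite rank with range in $\Nc$, and let
\[
S=\sup\{\tr Z:\ Z\in\mathcal Z,\ \tr(Q_kZ)\le\he_k^2\ \ (k=0,\dots,n)\}\le\he_0^2 .
\]

We first show that $\Elin^2\le S$, by the regularization argument used in \cite{FL}. Since $Z=0$ is strictly feasible, there are Lagrange multipliers $\lambda_k\ge0$ with
\[
\tr Z+\sum_k\lambda_k\big(\he_k^2-\tr(Q_kZ)\big)\le S\qquad\forall Z\in\mathcal Z .
\]
The choice $Z=0$ gives $\sum_k\lambda_k\he_k^2\le S$. Large multiples of $w\otimes w$ give $\|w\|^2\le\sum_k\lambda_k\|Q_kw\|^2$ for $w\in\Nc$. For $\rho>0$ consider the equivalent Hilbert norm $|h|^2=\rho\|h\|^2+\sum_k\lambda_k\|Q_kh\|^2$, and let $D(Ah)$ be the element of $h+\Nc$ that minimizes it. The map $D$ is linear on the range of $A$, and $h-D(Ah)$ is the $|\cdot|$-orthogonal projection of $h$ onto $\Nc$. For $h\in\Kc(\he)$ we obtain
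\[
\|h-D(Ah)\|^2\le|h-D(Ah)|^2\le|h|^2\le S+\rho\he_0^2 ,
\]
and we let $\rho\to0$.

Now let $Z$ be feasible for $S$. Take $M=\lceil\ln s\rceil$, with $s$ so large that $M>6$. Apply Lemma~\ref{lem:round} with $p=2/M$, using $\tau=\sqrt{2\ln(M^2s)}$ for the operators $Q_{k'}$ and $\tau'=\sqrt{2\ln M}$ for $Q_n$. With $L=2^{1/M}(1+\tau)$ and $L'=1+\tau'$, we get $w\in\Nc$ such that
\[
\|w\|^2\ge(1-\sqrt{6/M})\tr Z,\qquad\|Q_kw\|\le L\he_k\ \ \forall k,\qquad\|Q_nw\|\le L'\he_n .
\]
Then
\[
h=\frac{w+Q_nw}{L+L'}\in\Kc(\he),\qquad g=-\frac{P_nw}{L+L'}\in\Cc,\qquad h-g=\frac{2w}{L+L'}\in\Nc .
\]
Theorem~\ref{th:exact} gives $\Ems\ge2\|w\|/(L+L')$. Taking the supremum over $Z$, we conclude that
\[
\frac{\Elin}{\Ems}\le\frac{L+L'}{2\,(1-\sqrt{6/M})^{1/2}}=(1+o(1))\sqrt{\tfrac12\ln s}.
\]

\subsection{A polytope of small radius}\label{sec:poly}

Polytopes with few facets and small radius are the usual source of logarithmic gaps for semidefinite relaxations, see \cite{NRT}. To reach the exact constant against linear decoders, we need normals that are sign vectors or short coordinate vectors.

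\begin{lemma}\label{lem:poly}
Let $T\ge4$ be an integer and $d=T^8$. There are vectors $\omega_1,\dots,\omega_{J_0}\in\{\pm1\}^d$, with $\ln J_0=(1+o(1))T^2/2$ as $T\to\infty$, such that
\[
\|z\|_\infty\le T^{-3}\ \text{ and }\ \max_i|\ip{\omega_i}z|\le1\quad\Longrightarrow\quad\|z\|<1/T .
\]
\end{lemma}

\begin{proof}
Let $Y=\{y\in\R^d:\|y\|=1,\ \|y\|_\infty\le T^{-2}\}$ and $\lambda=T+4$. Fix $y\in Y$, and note that $\lambda^3\sum_jy_j^4\le\lambda^3T^{-4}\le3$. Let $X=\ip\omega y$ with $\omega$ uniform on $\{\pm1\}^d$.

We bound the tail of $X$ from below by Cramér's change of measure. Under the law $\widetilde{\mathbb P}$ with density $e^{\lambda X}/\prod_j\cosh(\lambda y_j)$, the coordinates of $\omega$ are independent with means $\tanh(\lambda y_j)$. Since $x-x^3/3\le\tanh x\le x$ for $x\ge0$, the mean of $X$ under this law lies in $[\lambda-1,\lambda]$. Its variance is at most $1$, so Chebyshev's inequality gives $\widetilde{\mathbb P}(\lambda-3<X<\lambda+2)\ge3/4$. From $\ln\cosh x\ge x^2/2-x^4/12$ we get $\prod_j\cosh(\lambda y_j)\ge e^{\lambda^2/2-\lambda/4}$. Therefore
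\[
\mathbb P(X>T+1)\ge\tfrac34\,e^{-\lambda(\lambda+2)}e^{\lambda^2/2-\lambda/4}=\tfrac34\,e^{-\lambda^2/2-9\lambda/4}=:p .
\]

By the usual volume argument, $Y$ contains a $d^{-1/2}$-net with at most $(1+2\sqrt d)^d$ points. Draw $J_0=\lfloor p^{-1}d\ln(1+2\sqrt d)\rfloor+1$ independent sign vectors; this number has the stated size. As $(1+2\sqrt d)^de^{-pJ_0}<1$, there is an outcome for which $\max_i\ip{\omega_i}y>T+1$ at every point of the net. Since $\|\omega_i\|=\sqrt d$, we then have $\max_i\ip{\omega_i}y>T$ on all of $Y$.

Suppose that some $z$ satisfies the constraints and $\|z\|\ge1/T$. After shrinking $z$ we may assume $\|z\|=1/T$. Then $Tz\in Y$, so $\ip{\omega_i}z>1$ for some $i$, a contradiction.
\end{proof}

\subsection{The lower bound}\label{sec:linlow}

For large $s$, let $n=s-1$ and let $T$ be the largest integer for which $2d+J_0\le n$ in Lemma~\ref{lem:poly}. Then $T=(1+o(1))\sqrt{2\ln s}$. Put $J=n-d$. Define $u_j=T^3e_j\in\R^d$ for $j\le d$, and let $u_{d+1},\dots,u_J$ list all the $\omega_i$, with repetitions if necessary.

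Take $\Hc=\R^d\times\R^J\times\R^d$, and let $V_k$ be spanned by the first $k$ coordinate vectors. For $0<\theta<1/2$, set
\[
\he_k=\begin{cases}\theta^{-1}&0\le k<d,\\ \theta^{k-d+1}&d\le k\le n,\end{cases}
\qquad
w(z)=\Big(z,\ \big(\theta^i\ip{u_i}z\big)_{i=1}^J,\ \theta^{J+2}z\Big).
\]
Let $\Nc=\{w(z):z\in\R^d\}$, and let the $a_j$ form an orthonormal basis of $\Nc^\perp$. Then $\kappa=1$ and $m=n$. There are at most $s$ scales, and $\sigma_n>0$ because $\Nc\cap V_n=\{0\}$.

If $w(z)\in\Kc(\he)$, the slice of index $d+i-1$ forces $|\ip{u_i}z|\le1$. Hence $\|z\|<1/T$ by Lemma~\ref{lem:poly}. For fixed $s$ we have $\|w(z)\|\le(1+O(\theta))\|z\|$, so Theorem~\ref{th:main} gives
\begin{equation}\label{eq:msup}
\Ems\le2R(\he)\le(1+O(\theta))\,\frac2T .
\end{equation}

Let now $D$ be a linear decoder with worst-case error $E$, and let $\Pi h\in\R^d$ be the first block of $h-D(Ah)$. The map $\Pi$ is linear, $\Pi w(z)=z$, and $\|\Pi h\|\le E$ on $\Kc(\he)$. This set contains the vectors
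\[
(\theta^{-1}e_j,0,0),\qquad(0,0,\theta^{J+1}e_j),\qquad\sqrt{1-\theta^2}\,\big(0,(\theta^iy_i)_i,0\big)\quad\text{for }\|y\|_\infty\le1 .
\]
In particular, the map $\Pi'y=\Pi(0,(\theta^iy_i)_i,0)$ satisfies $\|\Pi'y\|\le E'\|y\|_\infty$ with $E'=E/\sqrt{1-\theta^2}$. Let $f_i$ be the coordinate vectors of $\R^J$. Averaging $\|\Pi'\sum_{j\le d}\pm f_j\|^2$ over all signs gives $\sum_{j\le d}\|\Pi'f_j\|^2\le(E')^2$. So there is $j\le d$ with $\|\Pi'f_j\|\le E'T^{-4}$.

For this $j$ we have $(\ip{u_i}{e_j})_i=T^3f_j+y$ with $\|y\|_\infty\le1$. Splitting $w(e_j)$ into its three blocks, we obtain
\[
1=\|\Pi w(e_j)\|\le\theta E+(T^{-1}+1)E'+\theta E .
\]
This holds for every linear $D$. Together with \eqref{eq:msup}, it yields
\[
\liminf_{\theta\to0}\frac{\Elin}{\Ems}\ge\frac{T}{2(1+T^{-1})}=(1+o(1))\sqrt{\tfrac12\ln s},
\]
which matches the upper bound. \qed

\end{document}
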